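# SIMULTANEOUS TRANSLATION OF CONCEPTS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Suppose that two people have each found an economical description of the same observations, using a great many concepts. Can one vocabulary be translated into the other, entry by entry? Eisenstat's theory of condensation [3] makes this a mathematical question. A concept is a latent variable attached to the set of observations that it helps to explain, which we call its *scope*, and a system of concepts is scored by entropy. If two systems have perfect scores, each concept of one is a function of those concepts of the other whose scopes contain its own. But perfect scores are exceptional, and [3] asks what should count as a good score, and what follows from having one. We answer these questions for the translation of a whole system at once, assuming finitely many observations and finite entropies.

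Let there be $n$ observations, and let both systems have conditioned scores within $\varepsilon$ bits of the entropy bound. We show that a single shared hint, of expected length at most $6n\varepsilon$, makes *every* concept exactly equivalent to its counterpart with the same scope, given the concepts whose scopes have more elements (Theorem 3.5). The order $n\varepsilon$ is optimal. If we compare scopes and their sizes only up to a small fixed proportion, the factor $n$ becomes $O(\log n\log m)$, where $m$ is the number of scopes in use (Theorem 4.2). So, scores within a factor $1+o(1/(\log n\log m))$ of the entropy make the hint negligible beside the information described. This threshold is sharp for such translations, for $m$ ranging from polynomial to stretched exponential in $n$ (Theorem 4.3). Finally, we cannot replace "scopes with more elements" by "supersets", as in the perfect case. That form of simultaneous translation can fail badly even when the scores are within a factor $1+2^{-cn}$ of the entropy (Theorem 5.4).

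The closest earlier results are approximate correspondence theorems. Wentworth and Lorell [14] bound the entropy of one natural latent given another. Eisenstat [4], in an expanded version of [3], bounds the entropy of the latents above one chosen scope $A$, given suitable latents of a second model. Under our hypotheses his method gives an error of order $|A|\varepsilon$ for each $A$. Adding these errors over a vocabulary of up to $2^n-1$ concepts can exhaust all the information in it. We pay for the entire vocabulary at the order that this method charges for the one largest scope. There is a precedent for our dichotomy in circuit complexity: submodular complexity measures are $O(n)$ when negation is available [11], negation can be simulated on sets of a fixed size [1], and monotone measures can be exponentially large [9]. We credit particular techniques where we use them.

## 2. Set-up

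We begin by recalling the objects of [3]. Throughout, $I$ is a set of $n$ indices, $\mathcal P^+I$ is the family of its nonempty subsets, and $[k]=\{1,\dots,k\}$. Observations and latents have countable ranges and finite entropy. Logarithms are to base 2, and $\mathrm I(\cdot\,;\cdot)$ is mutual information. Functional dependence is always meant almost surely.

**Definition 2.1.** A *latent variable model* for observations $(X_i)_{i\in I}$ is a family $Y=(Y_A)_{A\in\mathcal P^+I}$, on an extension of their probability space, such that each $X_i$ is a function of $Y_{\ni i}=(Y_A:i\in A)$. We write $X_S$, $Y_{\mathcal F}$, $Y_{\supsetneq A}$ and $Y_{\cap S}=(Y_A:A\cap S\ne\emptyset)$ for the indicated tuples. Put

$$\mu_Y(A)=H(Y_A\mid Y_{\supsetneq A}),\qquad \mu_Y(\mathcal F)=\sum_{A\in\mathcal F}\mu_Y(A).$$

The *conditioned score* and the *excess* of $Y$ at $S\subseteq I$ are

$$\chi_Y(S)=\sum_{A\cap S\neq\emptyset}\mu_Y(A),\qquad e_Y(S)=\chi_Y(S)-H(X_S).$$

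We say that $Y$ has *overhead at most* $\eta$ if $e_Y(S)\le\eta H(X_S)$ for all $S$.

The *simple score* of [3] uses $H(Y_A)$ in place of $\mu_Y(A)$. It is at least the conditioned score, so our positive results apply to it too. In all our counterexamples the latents of each model are independent, so the two scores agree.

If $\mathcal U\subseteq\mathcal P^+I$ is closed under supersets, the chain rule, with larger scopes first, gives

$$H(Y_{\mathcal U})\le\mu_Y(\mathcal U),\qquad H(Y\mid Y_{\mathcal U})\le\chi_Y(I)-\mu_Y(\mathcal U).$$

Since $Y_{\cap S}$ determines $X_S$, it follows that

$$0\le\mu_Y(\mathcal U)-H(Y_{\mathcal U})\le e_Y(I),\qquad H(Y_{\cap S}\mid X_S)\le e_Y(S).\tag{2.1}$$

We will compare two models $Y$ and $Z$ for the same observations. We place them on a common probability space, using any amalgamation in the sense of [3]; for example, we can make them independent given $X_I$. Write $e=e_Y+e_Z$. A scope $A$ is *active* if $Y_A$ or $Z_A$ is nonconstant. Now we can say what a translation is.

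**Definition 2.2.** A *ranked partition* is a partition of a family of scopes containing all the active ones, with an integer rank assigned to each class. We write $Y_{=r}$, $Y_{>r}$ and $Y_{\ge r}$ for the latents in classes of the indicated ranks. A *hint* for the ranked partition is a positive-integer-valued function $T$ of $(Y,Z)$ such that, for each class $\mathcal C$ of rank $r$,

$$Y_{\mathcal C}\text{ is a function of }(T,Z_{\mathcal C},Z_{>r}),\qquad Z_{\mathcal C}\text{ is a function of }(T,Y_{\mathcal C},Y_{>r}).\tag{2.2}$$

Its *length* is $\mathbb E\log T$. In the *standard* ranked partition, each scope $A$ is a class by itself, of rank $|A|$.

Given a hint, $Y_{>r}$ and $Z_{>r}$ determine each other. Given this common background as well, $Y_{\mathcal C}$ and $Z_{\mathcal C}$ determine each other.

A hint of length zero is constant. A hint of length at most $D>0$ has

$$H(T)\le D+\log(1+D)+1.\tag{2.3}$$

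Indeed, comparison with the distribution $t^{-a}/\zeta(a)$ gives $H(T)\le aD+\log\zeta(a)$, and for $a=1+1/D$ we have $\zeta(a)\le1+D$.

**Example 2.3.** Let $n\ge2$, let $b_1,\dots,b_n$ be independent strings of $\varepsilon$ fair bits each, and let $X_i=(b_j)_{j\ne i}$. Set $Y_{I\setminus\{j\}}=b_j$ and $Z_I=(b_1,\dots,b_n)$, with all other latents constant. Then $e_Y=0$, while $e_Z$ is $\varepsilon$ on singletons and zero elsewhere. A hint for the standard partition must determine $Z_I$, so its entropy is at least $n\varepsilon$.

## 3. Simultaneous translation

We will show that Example 2.3 is the worst case, up to a constant factor. The plan is to guess an entire dictionary at random, and to estimate the chance that all its entries are right at the actual outcome. For this part of the argument, $Y$ and $Z$ are arbitrary finite families with the same index set. Put $W_p=(Y_p,Z_p)$ and

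$$\Delta(U,V)=H(U\mid V)+H(V\mid U)=2H(U,V)-H(U)-H(V).$$

A further conditioning in $\Delta$ applies to every term.

A *dictionary* is a family of functions $\phi_p$ from the range of $Z_p$ to that of $Y_p$, and $\psi_p$ in the other direction. It is *correct* at $w=(y_p,z_p)_p$ if $\phi_p(z_p)=y_p$ and $\psi_p(y_p)=z_p$ for every $p$.

A *splitting* of a finite linearly ordered set cuts it into an initial part $L$ and a final part $R$, and continues within each part until only singletons remain. Its *cost* is

$$\Theta=\sum_{\text{cuts }(L,R)}\mathrm I(W_L;W_R\mid W_{\prec L}),$$

where $W_{\prec L}$ consists of all the variables preceding $L$.

**Lemma 3.1.** *If the index set has a splitting of cost $\Theta$, there is a distribution on dictionaries whose probability $q(w)$ of being correct at $w$ satisfies*

$$\mathbb E[-\log q(W)]\le\Delta(Y,Z)+3\Theta.\tag{3.1}$$

*Proof.* We use induction on the number of indices, for all joint laws at once. With one index, draw each $\phi(z)$ from $P(Y\mid Z=z)$ and each $\psi(y)$ from $P(Z\mid Y=y)$, independently. Then $q(y,z)=P(y\mid z)P(z\mid y)$, and the expectation is $\Delta(Y,Z)$.

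Otherwise, let $(L,R)$ be the first cut, and put $\theta=\mathrm I(W_L;W_R)$. Apply the induction hypothesis to $W_L$, obtaining $q_L$. Apply it also to the law of $W_R$ given $W_L=a$, for each $a$ of positive probability, obtaining $q_{R,a}$. To draw a dictionary on $R$, draw a fresh value $a$ from the law of $W_L$ and use the corresponding distribution. This is correct at $b$ with probability

$$q_R(b)=\sum_aP(a)q_{R,a}(b)\ \ge\sum_{a:\,P(a\mid b)>0}P(a\mid b)\,\frac{P(a)\,q_{R,a}(b)}{P(a\mid b)}.$$

Jensen's inequality gives

$$\mathbb E[-\log q_R(W_R)]\le\theta+\mathbb E[-\log q_{R,W_L}(W_R)].$$

Draw the dictionaries on $L$ and $R$ independently. The cost within $L$ and the average conditional cost within $R$ add up to $\Theta-\theta$. Hence

$$\mathbb E[-\log q(W)]\le\Delta(Y_L,Z_L)+\Delta(Y_R,Z_R\mid W_L)+\theta+3(\Theta-\theta).$$

By the chain rule, the first two terms on the right add up to

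$$\Delta(Y,Z)+\mathrm I(Y_L;Z_R\mid Z_L)+\mathrm I(Z_L;Y_R\mid Y_L),$$

which is at most $\Delta(Y,Z)+2\theta$. ∎

There may be exponentially many cuts, so we cannot afford to bound their costs separately. With the right order, they can be bounded together. For a family $W$ indexed by $\mathcal P^+[k]$ and ranked by cardinality, define

$$\Gamma(W)=\sum_{j=1}^kH(W_{\ni j})-\sum_{r=1}^kH(W_{\ge r}).\tag{3.2}$$

The inequality $\Gamma\ge0$ is a form of Shearer's inequality, and an instance of the convexity of the Lovász extension [8]. We will keep track of the slack in its usual chain-rule proof.

Order $\mathcal P^+[k]$ with larger sets first. Among sets of equal size, put $p$ before $p'$ if the least element of $p\mathbin{\triangle}p'$ belongs to $p'$. A *$j$-block* consists of all sets with a given size and a given intersection with $[j-1]$. For each $j$, the $j$-blocks partition the order into intervals. Within a $j$-block $v$, the sets omitting $j$, which form $L_v$, precede the sets containing $j$, which form $R_v$.

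Making these cuts for $j=1,\dots,k$ in turn, and ignoring cuts with an empty side, gives a splitting of each rank $r$. Let $\Theta_r$ be its cost conditional on $W_{>r}$.

**Lemma 3.2.** *We have $0\le\sum_r\Theta_r\le\Gamma(W)$.*

*Proof.* Put $h_p=H(W_p\mid W_{\prec p})$. Fix $j$, and let $v$ run over the $j$-blocks. The chain rule gives

$$H(W_{\ni j})\ge\sum_vH(W_{R_v}\mid W_{\prec v}),\qquad \sum_{p\ni j}h_p=\sum_vH(W_{R_v}\mid W_{\prec v},W_{L_v}).$$

Subtracting,

$$\sum_v\mathrm I(W_{L_v};W_{R_v}\mid W_{\prec v})\le H(W_{\ni j})-\sum_{p\ni j}h_p.$$

Now sum over $j$. The left side becomes $\sum_r\Theta_r$. The right side becomes $\Gamma(W)$, because $\sum_p|p|\,h_p=\sum_rH(W_{\ge r})$. ∎

To turn a random dictionary into a hint, we name the first success in a list of samples. This device, together with (2.3), is familiar from channel simulation; see [7].

**Proposition 3.3.** *Any two jointly distributed families $Y,Z$ indexed by $\mathcal P^+[k]$ have a hint, for the standard partition, of length at most*

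$$\frac32\Big(\Gamma(Y)+\Gamma(Z)+\sum_{j=1}^k\Delta(Y_{\ni j},Z_{\ni j})\Big).\tag{3.3}$$

*Proof.* A *plan* assigns a dictionary on rank $r$ to each $r$ and each value of $W_{>r}$. It is correct at an outcome if the dictionaries selected by that outcome are all correct there. Draw the entries of a plan independently, applying Lemma 3.1 to the conditional laws of $W_{=r}$ given $W_{>r}$. The probability $q(w)$ that the plan is correct at $w$ is a product over ranks. Since $\Delta(Y_{=r},Z_{=r}\mid W_{>r})\le\Delta(Y_{\ge r},Z_{\ge r})$, Lemma 3.2 gives

$$\mathbb E[-\log q(W)]\le\sum_r\Delta(Y_{\ge r},Z_{\ge r})+3\Gamma(W).$$

Expanding the definitions of $\Delta$ and $\Gamma$, we have the identity

$$\sum_r\Delta(Y_{\ge r},Z_{\ge r})+2\Gamma(W)=\Gamma(Y)+\Gamma(Z)+\sum_j\Delta(Y_{\ni j},Z_{\ni j}).$$

So $\mathbb E[-\log q(W)]$ is at most (3.3).

Draw an infinite list of independent plans, independently of $W$, and let $T$ be the position of the first one that is correct at $W$. Given $W$, this is geometric with mean $1/q(W)$. By Jensen's inequality, $\mathbb E\log T\le\mathbb E[-\log q(W)]$. We can therefore fix a list for which this bound holds. Then $T$ is a function of $W$, and it is finite almost surely.

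We check (2.2) by descending induction on $r$. Suppose that $(T,Z_{>r})$ determines $Y_{>r}$, as it does at the top rank. Then it determines the dictionary that plan $T$ uses on rank $r$, and that dictionary computes each $Y_p$ from $Z_p$. This also continues the induction. The other direction is symmetric. ∎

We now return to latent variable models. It will be useful to choose which scores we consult.

**Definition 3.4.** A *list of queries* is a list $S_1,\dots,S_k$ of subsets of $I$ whose union is $I$, with repetitions allowed. The *profile* of a scope $A$ is $\pi(A)=\{j:A\cap S_j\neq\emptyset\}$. The associated ranked partition groups scopes by profile and gives $A$ the rank $|\pi(A)|$.

**Theorem 3.5.** *Let $Y$ and $Z$ be latent variable models for the same observations. Let $S_1,\dots,S_k$ be a list of queries under which all active scopes have rank at most $s$. Then the associated ranked partition has a hint of length at most*

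$$D=\frac32\Big(\sum_{j=1}^ke(S_j)+s\,e(I)\Big).\tag{3.4}$$

*In particular, the standard partition has a hint of length at most*

1. *$6n\varepsilon$, if both models have excess at most $\varepsilon$ at $I$ and at each singleton;*
2. *$6s\eta H(X_I)$, if both have overhead at most $\eta$ and all active scopes have at most $s$ elements.*

*Proof.* For $p\in\mathcal P^+[k]$, put $Y'_p=(Y_A:\pi(A)=p)$, and define $Z'$ likewise. Then $Y'_{\ni j}=Y_{\cap S_j}$. The family $\mathcal U_r$ of scopes of rank at least $r$ is closed under supersets, so (2.1) gives

$$\sum_jH(Y'_{\ni j})\le\sum_A|\pi(A)|\,\mu_Y(A)=\sum_{r=1}^s\mu_Y(\mathcal U_r)\le\sum_{r=1}^sH(Y'_{\ge r})+s\,e_Y(I).$$

That is,

$$\Gamma(Y')\le s\,e_Y(I),\tag{3.5}$$

and similarly for $Z'$. Both $Y_{\cap S_j}$ and $Z_{\cap S_j}$ determine $X_{S_j}$, so (2.1) also gives $\Delta(Y'_{\ni j},Z'_{\ni j})\le e(S_j)$. Proposition 3.3 now yields (3.4).

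Taking the singletons as queries gives the standard partition, and (1) follows. For (2), note that

$$\sum_ie_Y(\{i\})\le\frac{\eta}{1+\eta}\sum_i\chi_Y(\{i\})\le\frac{s\eta}{1+\eta}\,\chi_Y(I)\le s\eta H(X_I),$$

and likewise for $Z$. ∎

The bound in (2) involves neither the number of observations nor the number of concepts. Also, if all active scopes have the same size, no background is needed: given the hint alone, $Y_A$ and $Z_A$ determine each other for every $A$.

We can recover the finite case of [3, Theorem 3.11] as well. Fix $A$, and query each singleton inside $A$ a total of $n$ times and each other singleton once. The scopes outranking $A$ are then exactly its strict supersets. For perfect condensations, $D=0$, so the hint is constant.

Next, we show that the two models must store nearly the same amounts of information in the same places.

**Corollary 3.6.** *In Theorem 3.5, summing over the classes of the partition,*

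$$\sum_{\mathcal C}|\mu_Y(\mathcal C)-\mu_Z(\mathcal C)|\le2D+e(I).\tag{3.6}$$

*In case (1), this gives $\sum_A|\mu_Y(A)-\mu_Z(A)|\le(12n+2)\varepsilon$.*

*Proof.* For a class $\mathcal C$ of rank $r$, (2.2) lets us define

$$\kappa_{\mathcal C}=H(Y_{\mathcal C}\mid T,Y_{>r})=H(Z_{\mathcal C}\mid T,Z_{>r}).$$

A superset of a member of $\mathcal C$ lies in $\mathcal C$ or has higher rank. So the chain rule gives $\kappa_{\mathcal C}\le\min(\mu_Y(\mathcal C),\mu_Z(\mathcal C))$. It also gives

$$\sum_{\mathcal C}\kappa_{\mathcal C}\ge H(Y\mid T)\ge H(X_I)-H(T).$$

The left side of (3.6) is therefore at most

$$\chi_Y(I)+\chi_Z(I)-2\sum_{\mathcal C}\kappa_{\mathcal C}\le e(I)+2H(T).$$

Apply this to $N$ independent copies of $(X,Y,Z)$, for which $\mu$, $e$ and $D$ are multiplied by $N$. Use (2.3), divide by $N$, and let $N\to\infty$. ∎

This cannot be read off from the numerical scores. One independent bit at every even scope and one at every odd scope give score functions that differ by at most 1, although $\sum_A|\mu_Y(A)-\mu_Z(A)|=2^n-1$. It matters that our two models explain the same random variables.

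Since translation is relative to the more general concepts, we may ask whether that background is arbitrary. In fact, the observations single it out. For $1\le r\le n$ and a variable $V$ of finite entropy, jointly distributed with $X_I$, put

$$J_r(V)=\sum_i\mathrm I(V;X_i)-\big(r-\tfrac12\big)H(V).$$

This resembles the correlation explanation objective of [13]. It makes no mention of scopes.

**Proposition 3.7.** *Suppose that $J_r(V)$ is within $\tau$ of its supremum. For every latent variable model $Y$, amalgamated with $V$ and ranked by cardinality,*

$$\Delta(V,Y_{\ge r})\le2\Big(\tau+\sum_ie_Y(\{i\})+n\,e_Y(I)\Big).\tag{3.7}$$

*Proof.* Put $\beta=r-\frac12$, $h_t=H(Y_{=t}\mid Y_{>t})$ and $a_t=\mathrm I(V;Y_{=t}\mid Y_{>t})$. The inequality $\Gamma\ge0$ for $Y$ conditional on $V$ says that $\sum_i\mathrm I(V;Y_{\ni i})\le\sum_tta_t+\Gamma(Y)$. Hence

$$J_r(V)\le\sum_t(t-\beta)a_t-\beta H(V\mid Y)+\Gamma(Y).$$

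On the other hand, (2.1) gives

$$\mathrm I(Y_{\ge r};X_i)\ge H(Y_A:i\in A,\ |A|\ge r)-e_Y(\{i\}).$$

Sum over $i$, and apply $\Gamma\ge0$ to $Y$ with the ranks below $r$ made constant. We get

$$J_r(Y_{\ge r})\ge\sum_{t\ge r}(t-\beta)h_t-\sum_ie_Y(\{i\}).$$

Since $J_r(V)\ge J_r(Y_{\ge r})-\tau$,

$$\sum_{t\ge r}(t-\beta)(h_t-a_t)+\sum_{t<r}(\beta-t)a_t+\beta H(V\mid Y)\le\tau+\sum_ie_Y(\{i\})+\Gamma(Y).$$

Each coefficient on the left is at least $\frac12$. The nonnegative quantities that they multiply add up to $H(Y_{\ge r}\mid V)+H(V\mid Y_{\ge r})$. Now use (3.5). ∎

## 4. Good scores

When scopes are large, we should not insist on their agreeing exactly. We will measure their difference by the Jaccard distance

$$\operatorname{dist}(A,B)=\frac{|A\mathbin{\triangle}B|}{|A\cup B|}.$$

A few random queries suffice to distinguish distant scopes. As in Bourgain's embedding [2], we sample at every dyadic density. We will use the fact that $\sum\min(x,1/x)\le4$ when $x$ runs over a positive geometric progression of ratio 2.

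**Lemma 4.1.** *Given $m\ge1$ scopes and $0<\delta<1$, there is a list of $O(\delta^{-2}\log(2n)\log(2m))$ queries such that, for any two of the scopes $A$ and $B$,*

1. *if $\pi(A)=\pi(B)$, then $\operatorname{dist}(A,B)\le\delta$;*
2. *if $|\pi(B)|\ge|\pi(A)|$, then $|B|\ge(1-\delta)|A|$.*

*Proof.* Let $t=\lceil1100\,\delta^{-2}\ln(2m)\rceil$. Include $I$ as one query. For each $\ell=0,\dots,\lceil\log n\rceil$, draw $t$ independent queries, including each index independently with probability $1-\exp(-2^{-\ell})$. Such a query misses $A$ with probability $\exp(-2^{-\ell}|A|)$.

Suppose that $\operatorname{dist}(A,B)>\delta$. By symmetry, we may assume that $|A\setminus B|>\delta|A\cup B|/2$. At $\ell=\lceil\log|A\cup B|\rceil$, a query meets $A$ and misses $B$ with probability at least

$$\exp(-1)\,(1-\exp(-\delta/4))\ge\delta/22.$$

So the profiles agree with probability at most $\exp(-t\delta/22)$.

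Suppose next that $|B|<(1-\delta)|A|$. The difference $\xi=|\pi(A)|-|\pi(B)|$ is a sum of independent terms in $[-1,1]$, all with nonnegative mean. At $\ell=\lceil\log|A|\rceil$, the number $x=2^{-\ell}|A|$ lies in $(\frac12,1]$, and each term has mean at least $\delta x\exp(-x)\ge\delta/4$. Thus $\mathbb E\xi\ge t\delta/4$.

At any $\ell$, the indicator of meeting $A$ has variance at most $\min(x,1/x)$, where $x=2^{-\ell}|A|$. Hence $|\pi(A)|$ has variance at most $4t$. The same holds for $B$, so $\operatorname{Var}\xi\le16t$. Bernstein's inequality gives

$$P(\xi\le0)\le\exp\Big(-\frac{(t\delta/4)^2}{32t+t\delta/3}\Big)\le\exp(-t\delta^2/528).$$

Summed over both conditions and all ordered pairs, the failure probability is at most $\frac12$. ∎

**Theorem 4.2.** *Suppose that $Y$ and $Z$ have excess at most $\varepsilon$ at every set, and that $m\ge1$ scopes are active. For each $0<\delta<1$, there is a ranked partition of the active scopes whose classes have diameter at most $\delta$, and in which $B$ can outrank $A$ only if $|B|\ge(1-\delta)|A|$, with a hint of length*

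$$O\big(\delta^{-2}\varepsilon\log(2n)\log(2m)\big).\tag{4.1}$$

*The same bound holds for $\sum_{\mathcal C}|\mu_Y(\mathcal C)-\mu_Z(\mathcal C)|$. The implied constants are absolute.*

*Proof.* Apply Theorem 3.5 and Corollary 3.6 to the $k$ queries of Lemma 4.1, taking $s=k$. Then $D\le6k\varepsilon$. ∎

For models of overhead at most $\eta$, we can take $\varepsilon=\eta H(X_I)$. So, for fixed $\delta$, an overhead of $o(1/(\log n\log m))$ gives a hint of length $o(H(X_I))$. The product of the two logarithms is really needed.

**Theorem 4.3.** *Let $n$ be sufficiently large, and let $d$ be an integer with $\log n\le d\le n^{1/4}$. There are $n$ observations with $H(X_I)>0$ and two latent variable models, both determined by $X_I$, with the following properties.*

1. *The number $m$ of active scopes satisfies $d\le\log m\le3d$.*
2. *Both models have overhead at most $300/(\log n\log m)$.*
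3. *For every ranked partition whose classes have diameter at most $1/30$, every hint has $H(T)\ge H(X_I)/8$.*

*Proof.* Put $L=\lfloor\frac12\log n\rfloor$. We make $ndL$ independent random copies of the cube $\{0,1\}^d$ among the scopes. For copy $g$, choose $\theta$ uniformly from $\{2^{-1},\dots,2^{-L}\}$. Independently give each index, with probability $\theta$, a uniformly random label from $[d]\times\{0,1\}$. For a vertex $x$, let $A_{g,x}$ consist of the indices with a label $(j,x_j)$ for some $j$.

Given $\theta$, each label is expected to occur $b=\theta n/(2d)\ge n^{1/4}/2$ times. By the Chernoff bound, with probability $1-o(1)$, every label in every copy occurs between $b/2$ and $3b/2$ times. On this event, vertices at Hamming distance $h$ satisfy

$$\operatorname{dist}(A_{g,x},A_{g,x'})\ge h/(3d).\tag{4.2}$$

For each $g$ and each ordered pair $(x,x')$ of adjacent vertices, take an independent fair bit. Put it in $Y$ at $A_{g,x}$ and in $Z$ at $A_{g,x'}$. Include it in $X_i$ exactly when $i\in A_{g,x}\cap A_{g,x'}$. There are $N=ndL\cdot d2^d$ such bits. Add $N$ more fair bits to every $X_i$, placing them at the scope $I$ in both models. On the event above, every bit is observed, so $H(X_I)=2N$. Also, $2^d\le m\le ndL\,2^d+1\le2^{3d}$, which is (1).

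The excess of $Y$ at $S$ counts the triples $(g,x,x')$ such that $S$ meets $A_{g,x}$ but misses $A_{g,x}\cap A_{g,x'}$. By symmetry, $Z$ has the same excess. For a fixed triple and a given $\theta$, this happens with probability at most

$$|S|\,\frac{\theta}{2d}\,(1-\theta/4)^{|S|-1}\le\frac4d\,y\exp(-y)\le\frac4d\min(y,1/y),\qquad y=\theta|S|/4.$$

Averaging over $\theta$ gives at most $16/(dL)$. The fractions of triples counted in the different copies are thus independent variables in $[0,1]$, with total mean at most $16n$. Their sum exceeds $32n$ with probability at most $\exp(-16n/3)$.

A union bound over $S$ lets us fix the labels so that the event above holds and every excess is at most $32N/(dL)$. Since $H(X_S)\ge N$ for nonempty $S$, the overhead is at most $32/(dL)$. This gives (2).

Now take a partition as in (3). By (4.2), the vertices of one cube belonging to one class form a set $F$ inside a Hamming ball of radius $d/10$. Hence $|F|\le2^{d/2}$. The edge-isoperimetric inequality [6] says that $F$ spans at most $\frac12|F|\log|F|\le d|F|/4$ edges. So at least $d2^d/4$ edges of each cube join different classes.

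Order the classes linearly, with higher ranks first. Each edge joining different classes carries one bit that $Y$ places in an earlier class than $Z$ does. For a hint $T$, the chain rule and (2.2) give

$$H(T)\ge\sum_{\mathcal C}\mathrm I(T;Y_{\mathcal C}\mid Z_{\preceq\mathcal C},Y_{\prec\mathcal C})=\sum_{\mathcal C}H(Y_{\mathcal C}\mid Z_{\preceq\mathcal C},Y_{\prec\mathcal C}).$$

The last sum counts exactly those bits, so it is at least $N/4=H(X_I)/8$. ∎

## 5. Obstructions

Two stronger conclusions may still seem plausible. A small constant overhead might at least force the models to use similar scopes. And a very small overhead might allow translation using only supersets. We will refute both with linear examples.

**Lemma 5.1.** *Take two bases for the linear forms in a uniformly random vector over a finite field $\mathbb F$. Assign a scope to each basis element, obtaining families $Y$ and $Z$. Let $X_i$ consist of the forms lying in both the span of $Y_{\ni i}$ and the span of $Z_{\ni i}$, and suppose that this intersection has codimension at most $b$ in each. Then $Y$ and $Z$ are latent variable models, each with excess at most $b|S|\log|\mathbb F|$ at $S$.*

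*Proof.* Each $X_i$ is a function of $Y_{\ni i}$. The latents are independent, so

$$e_Y(S)=H(Y_{\cap S}\mid X_S)\le\sum_{i\in S}H(Y_{\ni i}\mid X_i)\le b|S|\log|\mathbb F|.$$

The same applies to $Z$. ∎

The first example uses the count of polynomials of half degree familiar from Smolensky [12].

**Example 5.2.** For every $\eta>0$, there are two models of the same nonconstant observations, with overhead at most $\eta$, such that every scope used by one is at distance more than $2/3$ from every scope used by the other.

Let $d=2t+1$, and let $f\colon\mathbb F_2^d\to\mathbb F_2$ be a uniformly random polynomial function of degree at most $t$. Its values at the points of weight at most $t$ are a basis for the linear forms in $f$, since the evaluation matrix of the monomials is triangular. Translating by the all-ones vector shows that the remaining values form another basis.

Let $I$ be the set of affine hyperplanes, and give $f(x)$ the scope consisting of the hyperplanes through $x$. Each scope has $2^d-1$ elements, and any two share $2^{d-1}-1$. So their distance exceeds $2/3$.

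Put $b=\binom{d-1}{t}=O(2^d/\sqrt d)$. The values on a hyperplane span a space of dimension $2^{d-2}+b/2$. The two spans of Lemma 5.1 lie in this space, and their dimensions add up to $2^{d-1}$. Their intersection therefore has dimension at least $2^{d-2}-b/2$, and codimension at most $b$ in each.

Given a nonempty $S$, choose hyperplanes from it one at a time, each covering some new point. Each choice at least halves the uncovered affine subspace. After at most $\lceil\log d\rceil$ choices, all but at most $2^d/d$ points of $\bigcup S$ are covered. Lemma 5.1, applied to the chosen hyperplanes, bounds each excess at $S$ by $b\lceil\log d\rceil+2^d/d=o(2^d)$. Since $H(X_S)\ge2^{d-2}-b/2$, the overhead tends to zero.

For the second example, we need a matrix of large rank covered by submatrices of much smaller rank. This is Razborov's rank measure [10], for which Pitassi and Robere [9] obtained an exponential gap. We give a direct proof of the version that we need, combining their pattern-matrix method with the expanding parity systems used by Grigoriev [5].

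**Lemma 5.3.** *There are constants $c,\delta>0$ such that, for infinitely many $n$, there are an invertible $R\times R$ matrix $K$ over $\mathbb F_3$ and sets $A_x,B_y\subseteq I$, indexed by its rows and columns, with the following properties.*

1. *We have $|A_x\setminus B_y|>\delta|A_x|$ for all $x,y$. Some index belongs to all of the sets.*
2. *For each $i$, the submatrix $K_i$ on $\{x:i\in A_x\}\times\{y:i\notin B_y\}$ has rank at most $2^{-cn}R/n$.*

*Proof.* Choose $N=20\nu$ independent random equations $c_v\prod_{j\in v}z_j=1$ in variables $z_1,\dots,z_\nu\in\{\pm1\}$. Each equation $v$ has three distinct variables and a uniform sign $c_v$. For a set $U$ of equations, let $\partial U$ be the set of variables occurring an odd number of times. For some constant $\gamma>0$ and all large $\nu$, we can arrange that

- every assignment violates at least $N/3$ equations;
- $|\partial U|\ge|U|/2$ whenever $|U|\le\gamma\nu$.

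Indeed, the first property fails with probability at most $2^\nu\exp(-N/18)=o(1)$, by Hoeffding's inequality. For the second, the probability that some $u$ equations involve at most $w=\lfloor7u/4\rfloor$ variables is at most

$$\binom Nu\binom\nu w(w/\nu)^{3u}\le\big(c_0(u/\nu)^{1/4}\big)^u$$

for an absolute constant $c_0$. For small $\gamma$, the sum over $1\le u\le\gamma\nu$ is less than $\frac12$. If $u$ equations involve more than $7u/4$ variables, more than $u/2$ of these occur exactly once.

Fix a power of two $\lambda$ with $\lambda^{\gamma/4}\ge2^{21}$. Let $M$ be a $\lambda\times\lambda$ Hadamard matrix, which is invertible over $\mathbb F_3$, and let $G=(M\ \ {-M})$. For $x\in[\lambda]^\nu$ and $y\in[2\lambda]^\nu$, put $z_j=G(x_j,y_j)$ and $\omega_v=c_v\prod_{j\in v}z_j$. With $t=\lfloor\gamma\nu\rfloor$, define

$$K(x,y)=\Big(\prod_jz_j\Big)\sum_{|U|\le t}\ \prod_{v\in U}\omega_v.\tag{5.1}$$

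Up to sign, the term for $U$ is a tensor product, with an all-ones factor for each $j\in\partial U$ and a factor $G$ for each other $j$. Its rank is $\lambda^{\nu-|\partial U|}$.

Multiply (5.1) on the right by the $\nu$th tensor power of $(\mathrm{Id}\ \ {-\mathrm{Id}})^{\mathsf T}$. This kills every term with an all-ones factor, leaving only the term for $U=\emptyset$, which becomes $(2M)^{\otimes\nu}$. So $K$ has full row rank $R=\lambda^\nu$. Keep $R$ columns that make it invertible.

Let $I$ consist of a special index $*$ and all triples $(v,\xi,\zeta)$, where $\xi\in[\lambda]^v$ and $\zeta\in[2\lambda]^v$ are local values making $\omega_v=-1$. For each $v$ and $\xi$ there are $4\lambda^3$ such $\zeta$, so $n=4\lambda^6N+1$. Put

$$A_x=\{*\}\cup\{(v,\xi,\zeta)\in I:x|_v=\xi\},\qquad B_y=\{*\}\cup\{(v,\xi,\zeta)\in I:y|_v\ne\zeta\}.$$

Then $|A_x|=4\lambda^3N+1$, and $|A_x\setminus B_y|$ is the number of equations that $z$ violates. This gives (1), with $\delta=1/(16\lambda^3)$.

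The submatrix $K_*$ is empty. On $K_{(v,\xi,\zeta)}$ we have $\omega_v=-1$, so the terms for $U\not\ni v$ and $U\cup\{v\}$ in (5.1) cancel whenever both occur. Only terms with $|U|=t$ remain. For large $\nu$, the rank is therefore at most

$$2^N\lambda^{\nu-t/2}\le2^{-\nu}R.$$

Since $n=O(\nu)$, this gives (2). ∎

**Theorem 5.4.** *There are constants $c,\delta>0$ such that, for infinitely many $n$, there are $n$ observations with $H(X_I)>0$ and latent variable models $Y,Z$, both determined by $X_I$ and of overhead at most $2^{-cn}$, with the following property. If $T$ is a random variable such that every $Y_A$ is a function of*

$$\big(T,\ (Z_B:|A\setminus B|\le\delta|A|)\big),\tag{5.2}$$

*then $H(T)\ge H(X_I)/3$. In particular, this holds if every $Y_A$ is a function of $T$ and $(Z_B:B\supseteq A)$.*

*Proof.* Take the matrix and sets of Lemma 5.3, and let $u,w,a$ be independent uniform vectors in $\mathbb F_3^R$. Both models place $w_y$ at the scope $B_y$ and all of $a$ at the scope $I$. At $A_x$, the model $Y$ places $u_x$, while $Z$ places $(u+Kw)_x$. Define the observations as in Lemma 5.1. The index belonging to all these scopes observes everything, so $H(X_I)=3R\log3$.

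The two spans at $i$ have equal dimension. A combination $\sum_{x:\,i\in A_x}\alpha_x(u+Kw)_x$ lies in the span of $Y_{\ni i}$ exactly when $\alpha K_i=0$. So their intersection has codimension $\operatorname{rank}K_i$ in each. By Lemma 5.1, every excess is at most $2^{-cn}R\log3$. Every observation includes $a$, so the overhead is at most $2^{-cn}$.

For $A=A_x$, no scope $B_y$ is allowed in (5.2). Thus $u$ is a function of $(T,u+Kw,a)$. Since $K$ is invertible, $u$ is independent of $(u+Kw,a)$. It follows that $H(T)\ge H(u)=H(X_I)/3$. ∎
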